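# Compatibility of Modified Multiplicative Updates That Use Different Divergences for the Two Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for nonnegative matrix factorization are commonly safeguarded by a small floor $\epsilon$. For eight standard rules, the two factors can be given different rules without losing boundedness. We ask whether the floor then remains negligible, and we classify all pairs of these rules for positive data. Suppose that the two divergences are proportional, or that the inner dimension is one and the ratio of their derivatives is proportional to a power of the model value. Then fixed points whose products lie in a compact set of positive matrices violate the floor-free stationarity conditions by $O(\epsilon)$. For every other pair there is an open set of data on which, from an open set of initial values depending on $\epsilon$, the iteration converges to a point with entries of order $1/\epsilon$ and a violation bounded away from zero. For two different $\alpha$-divergences, every fixed point has these two properties whenever the positive data matrix has no exact factorization of the given inner dimension.**

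## I. Introduction

In nonnegative matrix factorization (NMF), an $m\times n$ matrix $X$ is approximated by the product of a nonnegative $m\times r$ matrix $W$ and a nonnegative $r\times n$ matrix $H$. The best known algorithms are the multiplicative updates of Lee and Seung [1], which Yang and Oja [2] extended to many divergences. To keep them well defined, Gillis and Glineur [3] replace every entry smaller than a constant $\epsilon>0$ by $\epsilon$. We call $\epsilon$ the floor. In practice it is tiny, and it is expected to have no visible effect on the result.

Katayama, Takahashi and Takeuchi [4] showed that the floor makes eight of the rules in [2] bounded, with a bound of order $1/\epsilon$. Global convergence in the subsequential sense was proved for the Euclidean distance in [5] and for a general class of rules in [6]. Zhao and Tan [7] gave another unified analysis. These convergence results rest on one objective that is decreased by both half-steps.

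The argument of [4] is different: its bound for $W$ uses nothing about $H$ except $H\ge\epsilon$. It therefore also covers *mixed* updates, in which $W$ follows one rule and $H$ another. The idea of giving the factors different cost functions appears in the work of Cichocki and coauthors [8]. It differs from multi-objective NMF [9], where both factors see the same combination of divergences. Since every exact factorization minimizes all the divergences, mixing looks harmless. We know of no analysis of its interaction with the floor.

The purpose of this paper is to decide for which pairs of rules the floor is negligible. For positive data we obtain the following results.

- When $r\ge2$, the floor is negligible for all data only if the two divergences are proportional. When $r=1$ there are exceptions, which include all pairs of $\beta$-divergences. Theorem 1 gives the precise meaning and the complete classification.
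- For two different $\alpha$-divergences and any $X$ of nonnegative rank greater than $r$, every fixed point attains the order $1/\epsilon$ of the bound in [4] and has a bias bounded below independently of $\epsilon$ (Theorem 2).
- For the same rules and data, removing the floor does not help. If the rank-one terms of $WH$ converge and their sum has a positive limit, one factor grows exponentially (Theorem 3).

A drift of scale is familiar when only one factor is penalized; see [10]. Here there is no penalty, and each divergence is invariant under the rescaling of components.

## II. Mixing of Multiplicative Updates

Throughout, $X$ is positive, with smallest entry $x_{\min}$ and largest entry $x_{\max}$. Inequalities between vectors or matrices are entrywise. We write
$$Y=WH,\qquad Z_{ij}=X_{ij}/Y_{ij},\qquad w_k=\sum_iW_{ik},\qquad h_k=\sum_jH_{kj}.$$
Let $\psi_\alpha(z)=(z^\alpha-1)/\alpha$ for $\alpha\ne0$, and $\psi_0(z)=\ln z$. The power mean $M_\alpha(z;p)$ of positive numbers $z_j$ with weights $p_j\ge0$ is defined by
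$$\psi_\alpha(M_\alpha(z;p))=\sum_jp_j\psi_\alpha(z_j)\Big/\sum_jp_j .$$
It increases strictly with $\alpha$ unless $z$ is constant on the support of $p$ [11].

Each of the eight rules treated in [4] multiplies $W_{ik}$ by a number $a_{ik}$, which we call its *multiplier*. A rule of *power type* has
$$a_{ik}=M_\alpha(Z_{i\cdot};H_{k\cdot}),\qquad g(x,y)=-\psi_\alpha(x/y), \tag{1}$$
and a rule of *Bregman type* has
$$a_{ik}=\left(\frac{\sum_j\omega(Y_{ij})X_{ij}H_{kj}}{\sum_j\omega(Y_{ij})Y_{ij}H_{kj}}\right)^{\eta},\qquad g(x,y)=\omega(y)(y-x). \tag{2}$$
Up to a positive constant, $g$ is the derivative of the scalar divergence with respect to $y$. The parameters are listed in Table I. The *order* of a rule is $\alpha$ in (1) and $1$ in (2).

**TABLE I.** The eight rules. In all cases $0<\eta\le1$.

| Objective | Type | Parameter | $\eta$ |
|---|---|---|---|
| Euclidean distance | Bregman | $\omega=1$ | $1$ |
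| I-divergence | both | $\alpha=1$, $\omega=y^{-1}$ | $1$ |
| Dual I-divergence | power | $\alpha=0$ | $1$ |
| Itakura–Saito divergence | Bregman | $\omega=y^{-2}$ | $1/2$ |
| $\alpha$-divergence | power | $\alpha\in\mathbb R$ | $1$ |
| $\beta$-divergence | Bregman | $\omega=y^{\beta-1}$ | $1/\max(1,\beta,1-\beta)$ |
| Log-Quad cost | Bregman | $\omega=y^{-1}+2$ | $1/2$ |
| $\alpha\beta$-Bregman divergence ($\alpha\ge1$, $0<\beta<1$) | Bregman | $\omega=\alpha(\alpha-1)y^{\alpha-2}+\beta(1-\beta)y^{\beta-2}$ | $1/(\alpha-\beta+1)$ |

Let $A$ and $B$ be two of these rules, with orders $\alpha_A$ and $\alpha_B$. On pairs with $W,H\ge\epsilon$, the mixed update is
$$W_{ik}^{\rm new}=\max\bigl(\epsilon,W_{ik}\,a_{ik}(W,H)\bigr),\qquad H_{kj}^{\rm new}=\max\bigl(\epsilon,H_{kj}\,b_{kj}(W^{\rm new},H)\bigr). \tag{3}$$
Here $a_{ik}$ is the multiplier of $A$, and $b_{kj}$ is that of $B$ applied to $X^T\approx H^TW^T$.

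The boundedness theorem of [4] extends to (3). Indeed, $a_{ik}$ is the $\eta$-th power of a mean of the numbers $Z_{ij}\le x_{\max}/(\epsilon W_{ik})$, so
$$W_{ik}a_{ik}\le W_{ik}^{1-\eta}(x_{\max}/\epsilon)^\eta ,$$
and similarly for $H$. (This form of the estimate also avoids a step in [4] for the dual I-divergence that needs $\ln Z_{ij}\ge0$.) Hence the box of pairs with entries in $[\epsilon,L]$ is invariant whenever $L\ge\max(\epsilon,x_{\max}/\epsilon)$. By Brouwer's theorem, (3) has a fixed point.

Define
$$\mu_{ik}=\sum_jg_A(X_{ij},Y_{ij})H_{kj},\qquad \nu_{kj}=\sum_ig_B(X_{ij},Y_{ij})W_{ik}.$$
These have the signs of $1-a_{ik}$ and $1-b_{kj}$, respectively. Thus $(W,H)$ is a fixed point exactly when
$$\mu,\nu\ge0,\qquad (W_{ik}-\epsilon)\mu_{ik}=0,\qquad (H_{kj}-\epsilon)\nu_{kj}=0 . \tag{4}$$
We call (4) with $\epsilon=0$ the *floor-free conditions*. For $A=B$ they are the Karush–Kuhn–Tucker conditions of NMF. In general they say that each factor is stationary for its own divergence. A fixed point violates them by the total amount
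$$\sum_{i,k}W_{ik}\mu_{ik}+\sum_{k,j}H_{kj}\nu_{kj}=\sum_{i,j}Y_{ij}\,(g_A+g_B)(X_{ij},Y_{ij})=:\Delta(Y). \tag{5}$$
We call $\Delta$ the *bias*. For given $X$ it depends only on the product $Y$. Therefore, if $\Delta(Y)>0$, no factorization of $Y$ satisfies the floor-free conditions.

## III. Compatibility of Mixed Updates

We say that $A$ and $B$ are *compatible in rank $r$* if one of the following holds for some $\gamma>0$:

- $g_B=\gamma g_A$;
- $r=1$ and $g_B(x,y)=\gamma y^\tau g_A(x,y)$ for some $\tau\in\mathbb R$.

For example, the two rules of Lee and Seung are compatible in rank one and in no higher rank.

For two rules of Bregman type, put $\rho=\omega_B/\omega_A$, so that $g_B=\rho(y)g_A$. By Table I, $\rho$ is positive and smooth on $(0,\infty)$, and
$$\lim_{y\to\infty}\rho(y+t)/\rho(y)=1\quad\text{for each }t . \tag{6}$$
The following lemma will produce fixed points at which the floor reduces the factorization to the additive form $Y_{ij}=u_i+v_j$.

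*Lemma 1:* Suppose that $1/\rho$ is not an affine function. Then there exist $m,n\ge2$, a positive vector $u\in\mathbb R^m$, a vector $v\in\mathbb R^n$ with $v_1=0$ and $v_2,\dots,v_n>0$, and a real $m\times n$ matrix $S$ such that, with $T_{ij}=\rho(u_i+v_j)S_{ij}$,
$$S\mathbf 1=0,\quad Sv>0,\quad u^TT>0,\quad (\mathbf 1^TT)_1>0,\quad (\mathbf 1^TT)_j=0\ \ (j\ge2). \tag{7}$$

*Proof:* Assume the contrary. Let the entries of $u$ and $v$ range over finite sets $U\subset(0,\infty)$ and $V\subset[0,\infty)$ with $\{1,2\}\subset U$ and $\{0,1\}\subset V$.

Motzkin's transposition theorem [12] states that if a system of homogeneous linear equations and strict inequalities is infeasible, then some combination of its linear forms vanishes identically, where the coefficients of the inequalities are nonnegative and not all zero. Applied to (7), it gives functions $p_0,p_1$ on $U$ and $q_0,q_1$ on $V$, not all zero, such that
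$$p_0(u)+p_1(u)v+\rho(u+v)\bigl(q_0(v)+q_1(v)u\bigr)=0,\qquad p_1,\ q_1,\ q_0(0)\ge0 . \tag{8}$$
Here and in the rest of the proof, $u$ and $v$ are scalars.

We first extend a solution to all $u>0$ and $v\ge0$. Let $\xi=(q_0(0),q_1(0),q_0(1),q_1(1))$. The equations at $v=0,1$ express $p_0(u)$ and $p_1(u)$ linearly in $\xi$. The equations at $u=1,2$ then do the same for $q_0(v)$ and $q_1(v)$. These expressions make sense for all $u,v$ and do not depend on $U,V$. The unit vectors $\xi\in\mathbb R^4$ for which (8) holds on $U\times V$ form a nonempty compact set, which shrinks as $U$ and $V$ grow. These sets have a common point. Hence (8) has a nonzero solution on $(0,\infty)\times[0,\infty)$.

We next show that this is impossible. By (6) and (8),
$$p_1(u)=-\lim_{v\to\infty}\frac{\rho(v)}{v}\bigl(q_0(v)+q_1(v)u\bigr),\qquad q_1(v)=-\lim_{u\to\infty}\frac{p_0(u)+p_1(u)v}{u\rho(u)} .$$
Thus $p_1$ and $q_1$ are pointwise limits of nonincreasing affine functions, so they are nonincreasing and affine. Being nonnegative on a half-line, they are constants. Setting $v=0$ gives
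$$p_0(u)=-\rho(u)\bigl(q_0(0)+q_1u\bigr)\le0 . \tag{9}$$
In particular $p_0$ is smooth, and by (8) so is $q_0$. Applying $\partial_u-\partial_v$ to (8) gives
$$p_0'(u)-p_1=\rho(u+v)\bigl(q_0'(v)-q_1\bigr)\qquad(u,v>0).$$
If the two sides are nonzero somewhere, they are nonzero everywhere. Then $\rho(u+v)/\rho(u'+v)$ is independent of $v$ for all $u,u'>0$, and by (6) it equals $1$. This makes $\rho$ constant, contrary to the hypothesis.

Hence $p_0'=p_1\ge0$. Since $p_0\le0$ on $(0,\infty)$, it follows that $p_1=0$ and $p_0$ is constant. Since $1/\rho$ is not affine, (9) forces $p_0=0$. Now (8) gives $q_0=q_1=0$, a contradiction. ■

We can now classify all pairs of rules.

*Theorem 1:* Let $A$ and $B$ be rules from Table I, and let $r\ge1$.

(a) Suppose that they are compatible in rank $r$. For every positive $X$ and every compact set $K$ of positive matrices, there is a constant $C$ such that, for all sufficiently small $\epsilon$, every fixed point of (3) with $WH\in K$ satisfies $\Delta\le C\epsilon$.

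(b) Suppose that they are not. Then there exist $m,n$, a nonempty open set $\mathcal X$ and a compact set $K$ of positive $m\times n$ matrices, and constants $c,\epsilon_0>0$ with the following property. For every $X\in\mathcal X$ and $0<\epsilon\le\epsilon_0$, there is a nonempty open set of initial values, depending on $\epsilon$, from which (3) converges to a fixed point with $WH\in K$, with $\Delta\ge c$, and with an entry at least $c/\epsilon$.

*Proof:* (a) Let $g_B=\gamma g_A$, and let $\Gamma$ bound $|g_A(X_{ij},Y_{ij})|$ for $Y\in K$. For each $k$ we have $\gamma\sum_iW_{ik}\mu_{ik}=\sum_jH_{kj}\nu_{kj}$. By (4), this reads $\gamma\sum_i\mu_{ik}=\sum_j\nu_{kj}$. Therefore $\sum_i\mu_{ik}$ is at most $m\Gamma h_k$ and also at most $n\Gamma w_k$. It follows that
$$\Bigl(\sum_i\mu_{ik}\Bigr)^2\le mn\Gamma^2w_kh_k\le mn\Gamma^2\sum_{i,j}Y_{ij}.$$
The claim follows from $\Delta=(1+\gamma)\epsilon\sum_{i,k}\mu_{ik}$.

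Now let $r=1$ and $g_B=\gamma y^\tau g_A$. Omitting the index $k$, we have
$$\gamma\sum_iW_i^{1+\tau}\mu_i=\sum_jH_j^{1-\tau}\nu_j .$$
If $\epsilon^2$ is smaller than all entries of the matrices in $K$, then one of the factors has no entry equal to $\epsilon$. By (4), $\mu=0$ or $\nu=0$. Since both are nonnegative, the identity shows that both vanish. Thus $\Delta=0$.

(b) Transposing $X$ exchanges $A$ and $B$ and reverses the order of the half-steps. The argument below works for either order, so we may exchange the rules freely.

In each case we declare some entries *pinned*, meaning equal to $\epsilon$, and describe the remaining *free* entries by vectors $u$ and $v$. We then choose a matrix $X^*$ and a base point $(u^*,v^*)$ with the property
$$\text{free multipliers equal }1,\qquad\text{pinned multipliers are less than }1,\qquad\Delta>0 . \tag{10}$$
The numbers $s_{ik}$ below are positive *shares* with $\sum_ks_{ik}=1$. At the base point they are all equal.

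Incompatible rules of equal order are both of Bregman type, so the following cases are exhaustive.

1) *The orders differ.* We may assume $\alpha_A>\alpha_B$. Pin all of $H$ and write $W_{ik}=s_{ik}u_i/\epsilon$. Then $Y_{ij}=u_i$, and there is no $v$. Take
$$X^*=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad u_1^*=u_2^*=M_{\alpha_A}((1,2);\mathbf 1).$$
The multipliers of $W$ equal $1$. Those of $H$ are less than $1$, because $M_{\alpha_B}((1,2);\mathbf 1)<u_1^*$. By (5), $\Delta>0$.

2) *Both rules are of Bregman type and $r\ge2$.* Since $\rho$ is not constant, $\rho$ and $1/\rho$ are not both affine. We may assume that $1/\rho$ is not, and take $u^*,v^*,S,T$ from Lemma 1. Pin the first $r-1$ rows of $H$, the last column of $W$, and $H_{r1}$. Write
$$W_{ik}=s_{ik}u_i/\epsilon\quad(k<r),\qquad H_{rj}=v_j/\epsilon .$$
Then $Y_{ij}=u_i+v_j$ with $v_1=\epsilon^2$. The base point corresponds to $\epsilon=0$. With $Y^*$ the product at the base point and $\delta>0$ small, put
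$$X_{ij}^*=Y_{ij}^*-\delta S_{ij}/\omega_A(Y_{ij}^*). \tag{11}$$
The matrices of values of $g_A$ and $g_B$ are then $\delta S$ and $\delta T$. For $k<r$, the numbers $1-a_{ik}$, $1-a_{ir}$, $1-b_{kj}$ and $1-b_{rj}$ have the signs of $(S\mathbf 1)_i$, $(Sv^*)_i$, $(u^{*T}T)_j$ and $(\mathbf 1^TT)_j$, respectively. Moreover $\Delta=\delta(\mathbf 1^TSv^*+u^{*T}T\mathbf 1)$. Hence (7) gives (10).

3) *Both rules are of Bregman type and $r=1$.* The continuous function $\rho/\rho(1)$ is not a power, so $\rho(st)\rho(1)\ne\rho(s)\rho(t)$ for some $s,t>0$. After reordering and rescaling, we obtain positive vectors $u^*=(u_1^*,u_2^*)$ and $v^*=(1,v_2^*)$, with $v_2^*>1$, for which the matrix $(\rho(u_i^*v_j^*))$ is nonsingular. Pin $H_1$ and write $W_i=u_i/\epsilon$ and $H_j=\epsilon v_j$, so that $Y_{ij}=u_iv_j$.

Let the $i$-th row of $S$ be $z_i(v_2^*,-1)$, and let $T_{ij}=\rho(Y^*_{ij})S_{ij}$. Then $Sv^*=0$. By nonsingularity, $z$ can be chosen so that $u^{*T}T=(1,0)$. With $X^*$ defined by (11), property (10) holds and $\Delta=\delta$.

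It remains to prove attraction. The multipliers do not change when a column of $W$ and the corresponding row of $H$ are rescaled inversely. They are therefore smooth functions of $u,v,s,X,\epsilon$ and of the ratios of the pinned entries to $\epsilon$, including at $\epsilon=0$. While the pinned entries equal $\epsilon$, all entries that share one $u_i$ have the same multiplier. The shares then stay constant, and the half-steps act on $u$ and on $v$, respectively.

In case 1), the derivative of $u\mapsto u^{\rm new}$ at the base point is $(1-\eta_A)I$, whose norm is less than $1$.

In cases 2) and 3), we first compute the derivatives at $\delta=0$. We use the coordinates $u_i,v_j$ in case 2) and their logarithms in case 3). Differentiating (2) at $X=Y$ gives
$$du_i^{\rm new}=du_i-\sum_j\pi_{ij}(du_i+dv_j),\qquad dv_j^{\rm new}=dv_j-\sum_i\pi'_{ij}(du_i+dv_j)\quad(j\ge2),$$
where $dv_1=0$, all $\pi_{ij}$ and $\pi'_{ij}$ are positive, $\sum_j\pi_{ij}\le1$ and $\sum_i\pi'_{ij}\le1$. Indeed, in case 2),
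$$\pi_{ij}=\frac{\eta_Au_i\,\omega_A(Y_{ij})}{\sum_{j'}\omega_A(Y_{ij'})Y_{ij'}}\qquad\text{and}\qquad u_i\le Y_{ij'},$$
while in case 3), $\sum_j\pi_{ij}=\eta_A$. The coefficients $\pi'_{ij}$ are analogous.

Choose $\sigma$ with $\max_i(1-\pi_{i1})<\sigma<1$, and use the norm $\max(\|du\|_\infty/\sigma,\|dv\|_\infty)$. On its unit ball,
$$|du_i^{\rm new}|\le1-\pi_{i1}<\sigma,\qquad |dv_j^{\rm new}|\le1-(1-\sigma)\sum_i\pi'_{ij}<1 .$$
So both $(u,v)\mapsto u^{\rm new}$ and $(u,v)\mapsto v^{\rm new}$ have derivatives of norm less than $1$. Fix $\delta>0$ so small that this remains true and $X^*$ is positive.

In all three cases, we can now choose a closed ball $N$ around the base point on which the following hold uniformly for $(s,X,\epsilon)$ near their base values:

- the two maps have Lipschitz constants less than $1$;
- the pinned multipliers are less than $1$, and the free entries stay above $\epsilon$;
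- $Y$ lies in a compact set of positive matrices, and $\Delta$ and the $u_i$ have a positive lower bound.

If $(s,X,\epsilon)$ is close enough to its base value, the center of $N$ moves so little that both half-steps map $N$ into itself. A full iteration is then a contraction of $N$, and its fixed point has the required properties.

Finally, suppose that we start near the base point with the pinned entries slightly above $\epsilon$. By (10) and continuity, the first iteration returns them to $\epsilon$ and moves $(u,v,s)$ only slightly. Hence the initial values that lead to such fixed points contain an open set. ■

Repeating all rows and columns of $X^*$ equally often leaves the construction intact. Thus $m$ and $n$ may be taken larger than $r$.

## IV. Mixed Updates for $\alpha$-Divergences

For two rules of power type, the failure is not confined to particular data or particular fixed points. In this section both rules are of power type with different orders, and the nonnegative rank of $X$ exceeds $r$. We write $\alpha>\alpha'$ for the two orders and put
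$$\varphi=\psi_\alpha-\psi_{\alpha'},\qquad D=\sum_{i,j}Y_{ij}\varphi(Z_{ij}).$$
We have $\varphi(1)=0$ and $\varphi'(z)=z^{\alpha-1}-z^{\alpha'-1}$. So $\varphi$ decreases on $(0,1)$ and is positive for $z\ne1$.

*Lemma 2:* There is $c_1>0$ such that $D\ge c_1$ for every positive pair $(W,H)$ at which all multipliers $a_{ik}(W,H)$ and $b_{kj}(W,H)$ are at most $e^{c_1}$.

*Proof:* Otherwise there is a sequence with $D\to0$ and all multipliers at most $1+o(1)$. The function $y\varphi(x/y)$ is positive for $y\ne x$ and tends to infinity with $y$. Along a subsequence, each $Y_{ij}$ therefore tends to $X_{ij}$ or to $0$. Equivalently, each $Z_{ij}$ tends to $1$ or to $\infty$.

Suppose that $Z_{ij}\to\infty$. Since $a_{i1}$ is a mean of row $i$ of $Z$, there is $j'$ with $Z_{ij'}\to1$. Along a further subsequence, one index $k$ satisfies $W_{ik}H_{kj'}\ge Y_{ij'}/r$. Then
$$\frac{W_{ik}}{w_k}\ge\frac{Y_{ij'}}{r\sum_{i'}Y_{i'j'}},$$
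and the right-hand side is bounded away from zero. Thus $b_{kj}$ is a power mean of numbers tending to $1$ or $\infty$, and one of the latter has normalized weight bounded below. This gives $\liminf b_{kj}>1$, a contradiction.

Hence $Y\to X$. This is impossible, because the matrices of nonnegative rank at most $r$ form a closed set. ■

*Theorem 2:* Let $A$ and $B$ be of power type with different orders, and let $X$ be positive with nonnegative rank greater than $r$. There is $c>0$, depending only on $X$, $r$ and the orders, such that the following hold for every $\epsilon>0$.

(a) Every fixed point of (3) satisfies $\Delta\ge c$.

(b) If an iteration of (3) changes every entry by a factor in $[e^{-c},e^c]$, then the factor updated by the rule of larger order has an entry at least $c/\epsilon$. In particular, this holds at every fixed point.

*Proof:* (a) At a fixed point, the two sums on the left of (5) are nonnegative, and their difference is $\pm D$. Hence $\Delta\ge D$. All multipliers are at most $1$, so Lemma 2 applies.

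(b) Suppose that an iteration changes all entries by factors in $[e^{-\kappa/2},e^{\kappa/2}]$. Replacing $W$ by $W^{\rm new}$ changes each $Z_{ij}$, and hence each $a_{ik}$, by a factor in the same interval. At the intermediate pair $(W^{\rm new},H)$, therefore:

- all multipliers are at most $e^\kappa$;
- the multiplier of every entry larger than $e^\kappa\epsilon$ is at least $e^{-\kappa}$.

These conditions are symmetric under transposition, so we may assume $\alpha_A=\alpha$. We rename the intermediate pair $(W,H)$.

Put $\bar y=\max_{i,j}Y_{ij}$ and $E=\max(0,-\psi_{\alpha'}(x_{\min}/\bar y))$. Since $b_{kj}\ge x_{\min}/\bar y$, the definition of the power mean gives
$$\sum_{i,j}Y_{ij}\psi_\alpha(Z_{ij})=\sum_{i,k}W_{ik}h_k\psi_\alpha(a_{ik})\le\psi_\alpha(e^\kappa)\sum_{i,j}Y_{ij},$$
$$\sum_{i,j}Y_{ij}\psi_{\alpha'}(Z_{ij})=\sum_{k,j}w_kH_{kj}\psi_{\alpha'}(b_{kj})\ge\psi_{\alpha'}(e^{-\kappa})\sum_{i,j}Y_{ij}-ne^\kappa E\,\epsilon\sum_kw_k .$$
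If (b) fails for every $c$, there is a sequence of such pairs with $\kappa\to0$ and $\epsilon\sum_kw_k\to0$. Subtracting the two inequalities yields
$$D\le o(1)\,(\bar y+E). \tag{12}$$

If $\bar y$ is bounded along a subsequence, then $D\to0$ along it, contrary to Lemma 2. So $\bar y\to\infty$, and eventually $D\ge\bar y\,\varphi(x_{\max}/\bar y)$. We claim that
$$1+E=O(\varphi(x_{\max}/\bar y)).$$
For $\alpha'>0$ this follows from $E\le1/\alpha'$. For $\alpha'\le0$, we have $\varphi(z)\sim-\psi_{\alpha'}(z)\to\infty$ as $z\to0$, and the ratio $\psi_{\alpha'}(x_{\min}/\bar y)/\psi_{\alpha'}(x_{\max}/\bar y)$ stays bounded. This proves the claim. Hence $\bar y+E=O(D)$, and (12) becomes $D\le o(D)$, a contradiction. ■

Part (b) applies to every iteration of every run. A stopping test on the largest relative change, with a small enough tolerance independent of $\epsilon$, cannot succeed while all entries are below $c/\epsilon$.

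The next theorem identifies the mechanism. The larger mean inflates its factor and the smaller mean deflates the other.

*Theorem 3:* Under the assumptions of Theorem 2, let $\alpha_A>\alpha_B$, and run (3) with $\epsilon=0$ from positive matrices. Suppose that each rank-one term $(W_{ik}^{(l)}H_{kj}^{(l)})_{i,j}$ converges to a matrix $Q_k$, and that $\sum_kQ_k$ is positive. Then $w_k^{(l+1)}/w_k^{(l)}$ converges to a number greater than $1$ for some $k$.

*Proof:* All multipliers stay in a compact subset of $(0,\infty)$. Terms with $Q_k=0$ therefore also vanish in the limit at the half-steps, and we discard them.

For each remaining $k$, the normalized column of $W$ and the normalized row of $H$ converge. Hence the $a_{ik}$ converge, and then so do the $b_{kj}$. The support of $Q_k$ is a rectangle $I_k\times J_k$, on which $a_{ik}b_{kj}\to1$. So there is $\lambda_k>0$ with $a_{ik}\to\lambda_k$ on $I_k$ and $b_{kj}\to1/\lambda_k$ on $J_k$. It follows that $w_k^{(l+1)}/w_k^{(l)}\to\lambda_k$.

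Let $Z$ and $Z'$ be the entrywise quotients of $X$ by $\sum_kQ_k$ and by $\sum_k\lambda_kQ_k$. Taking means over all entries with weights $Q_k$, we obtain
$$M_\alpha(Z;Q_k)=\lambda_k,\qquad M_{\alpha'}(Z';Q_k)=1/\lambda_k .$$
With $\lambda=\min_k\lambda_k$ we have $\lambda Z'\le Z$, so
$$\lambda/\lambda_k\le M_{\alpha'}(Z;Q_k)\le M_\alpha(Z;Q_k)=\lambda_k .$$
Choosing $k$ with $\lambda_k=\lambda$ shows that $\lambda\ge1$. If all $\lambda_k$ were $1$, the two means would both equal $1$, so $Z=1$ on the support of every $Q_k$. Then $X=\sum_kQ_k$, contrary to the assumption on the nonnegative rank. ■

In one case the whole run, including the floor, can be computed.

*Theorem 4:* Let $r=1$, let $A$ be the I-divergence rule, and let $B$ be of power type with order $\alpha'<1$. Let $X$ be positive and of rank at least two, with row sums $R_i$. Put $\zeta_j=M_{\alpha'}((X_{ij}/R_i)_i;R)$, and let $\theta>0$ solve $\sum_j\max(\theta,\zeta_j)=1$. For every positive initial value and all sufficiently small $\epsilon$, the update (3) converges, and its limit satisfies
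$$W_i=\theta R_i/\epsilon,\qquad Y_{ij}=R_i\max(\theta,\zeta_j).$$
The entries of $W$ reach half of their limits within $O(\ln(1/\epsilon))$ iterations.

*Proof:* With $\alpha'$ replaced by $1$, the $\zeta_j$ would sum to $1$. Since $X$ does not have rank one, the power mean inequality gives $\zeta:=\sum_j\zeta_j<1$.

Let $t=\sum_jH_j$. As long as $\epsilon t\le\min_iR_i$, an iteration gives
$$W_i^{\rm new}=R_i/t,\qquad H_j^{\rm new}=\max(\epsilon,\zeta_jt).$$
The map $t\mapsto\sum_j\max(\epsilon,\zeta_jt)$ is a nondecreasing contraction with constant $\zeta$. Its fixed point is $\epsilon/\theta$, which also shows that $\theta$ exists and is unique. The iterates $t^{(l)}$ stay between $t^{(0)}$ and $\epsilon/\theta$, so the condition on $\epsilon t$ always holds when $\epsilon$ is small. All claims follow from $|t^{(l)}-\epsilon/\theta|\le\zeta^l|t^{(0)}-\epsilon/\theta|$. ■

For example, let $B$ be the dual I-divergence rule and
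$$X=\begin{pmatrix}9&1\\4&6\end{pmatrix}.$$
Then $\zeta_1=0.6$, $\zeta_2=\sqrt{0.06}$ and $\theta=0.4$. The limit is $W=(4/\epsilon,4/\epsilon)^T$ and $H=(1.5\epsilon,\epsilon)$. Both rows of $WH$ equal $(6,4)$ however small $\epsilon$ is, whereas the I-divergence rule alone gives $(6.5,3.5)$. The entry of $H$ that lies on the floor carries 40% of the fitted mass.

## V. Conclusions

The eight modified rules of [4] remain bounded under any pairing, and we have determined for which pairs the floor is negligible on positive data. For $r\ge2$, the two divergences must be proportional. For two different $\alpha$-divergences and positive data without an exact factorization, every fixed point has entries of order $1/\epsilon$ and a bias that does not vanish with $\epsilon$.

Convergence from arbitrary initial values has been proved only in the setting of Theorem 4. In general, our results do not exclude a mixed update that oscillates forever without approaching the size $1/\epsilon$, and it remains open whether this occurs.
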